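# The Sharp Projection Dimension of ℓ⁰-Sparse Subspace Clustering under Count-Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

Count-sketch is the cheapest projection used to accelerate ℓ⁰-Sparse Subspace Clustering (ℓ⁰-SSC). Existing guarantees require it to be a subspace embedding, which costs order $d^2$ rows for subspaces of dimension $d$. We determine how many rows ℓ⁰-SSC actually needs. If all squared subspace affinities are at most $d-\Delta$, the worst-case threshold for the subspace detection property under the semi-random model is the solution $p^*$ of
$$p^*\big(1-e^{-(d+\Delta)/p^*}\big)=d.$$
This is about $1.255\,d$ for orthogonal subspaces and about $d^2/(2\Delta)$ for close ones. When $\Delta$ is proportional to $d$, the same threshold holds under polynomially small noise, once negligible coefficients are discarded. The noisy analysis covers sign projections with any fixed number of nonzeros per column. It rests on a comparison theorem: up to a lower-order term, coordinate subspaces minimize the expected regularized log-determinant of a sketched subspace.

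## 1 Introduction

Subspace clustering groups high-dimensional points according to the low-dimensional subspaces near which they lie. Sparse methods write each point as a combination of a few others, using either the ℓ¹-norm (Elhamifar and Vidal, 2013) or the ℓ⁰-norm (Yang et al., 2016). Their correctness is usually measured by the subspace detection property (SDP), which asks that each point use only points of its own subspace.

These methods are faster on projected data. Without noise, a generic projection to $d+1$ dimensions keeps $d$-dimensional subspaces distinct (Vidal et al., 2005), and Yang (2018) analyzes ℓ⁰-SSC on clean projected data. Heckel et al. (2017) treat ℓ¹-SSC under projections with Gaussian-type concentration, which excludes count-sketch (Charikar et al., 2004). Two analyses cover count-sketch. Wang et al. (2019) prove SDP for the Lasso when the projection embeds the sum of every two subspaces. Yang and Li (2022) introduce Noisy-DR-ℓ⁰-SSC, which runs noisy ℓ⁰-SSC on the projected data, and require an embedding of the span of all clean points.

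This approach cannot go below order $d^2$ rows, because count-sketch is not a subspace embedding with fewer (Nelson and Nguyen, 2013b). Denser sketches do better. With $O(d)$ rows, $O(\log d)$ nonzeros per column give an embedding (Heidary, 2026), and $O(\sqrt{\log d})$ give the one-sided version of Camaño et al. (2025). A bounded number of nonzeros gives neither (see Beretta et al., 2026, for the last two statements).

Clustering, however, only requires different subspaces to remain different. In this paper we ask how many rows a sparse projection needs for ℓ⁰-SSC itself, and we find the sharp answer. The method can succeed even when the sketch annihilates about $30\%$ of the dimensions of every subspace.

### 1.1 Notations

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_0$ for the number of nonzero entries. The standard basis vectors are $e_i$, and $\mathbb R^J$ is the span of $\{e_i\}_{i\in J}$. The orthogonal projection onto $V$ is $\Pi_V$. For a matrix $A$, $A_J$ consists of the columns indexed by $J$, and $\sigma_t(A)$ is the $t$-th largest singular value. Logarithms are natural.

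### 1.2 Contributions

First, for clean data we bound the worst-case failure probability from above and below by nearly identical balls-into-bins probabilities (Theorem 3.1). This gives the threshold $p^*$, which is compared with earlier guarantees in Table 1.

**Table 1.** Rows of count-sketch used to cluster $K$ subspaces of dimension $d$.

| Analysis | Requirement on the sketch | Rows | Shown necessary for SDP |
|---|---|---|---|
| Wang et al. (2019), ℓ¹ | embeds pairwise sums | at least order $d^2$ | No |
| Yang and Li (2022), ℓ⁰ | embeds the data span, of dimension $r\le Kd$ | order $r^2$ | No |
| This paper, ℓ⁰ | keeps subspaces distinct | $(1+o(1))\,p^*$ | Yes |

Second, we prove that no $m$-dimensional subspace loses substantially more numerical rank under a sparse sign projection than a coordinate subspace does (Theorems 4.1 and 4.2). Coordinate subspaces are the usual hard instances in lower bounds. Our comparison shows that, for this purpose, they are asymptotically the hardest, with no loss in the constant. The standard second-moment bound (Nelson and Nguyen, 2013a) controls all but $O(m^2/p)$ singular values, which would give the order of $p^*$ but not its value.

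Third, we deduce the sharp threshold for Noisy-DR-ℓ⁰-SSC under every such projection (Theorem 4.4).

The earlier results in Table 1 allow deterministic data, whereas ours use the semi-random model. Our lower bounds concern ℓ⁰-SSC. They do not rule out methods that distinguish two distributions on one subspace.

## 2 Problem Setup

Let $S_1,\dots,S_K\subseteq\mathbb R^D$, $K\ge2$, be subspaces of dimension $d$ with orthonormal bases $U_1,\dots,U_K$. Their affinity is ${\rm aff}(S_k,S_l)=\|U_k^\top U_l\|_F$. For an integer $1\le\Delta\le d$, we call the arrangement **$\Delta$-separated** if
$${\rm aff}(S_k,S_l)^2\le d-\Delta\qquad\text{for all }k\ne l.$$

We use the semi-random model of Soltanolkotabi and Candès (2012). Cluster $k$ has $n_k\ge d+1$ points, uniform on the unit sphere of $S_k$. All $n=\sum_k n_k$ points are independent, and they form the matrix $Y=[y_1,\dots,y_n]$. We observe $x_i=y_i+\xi_i$, where the noise vectors $\xi_i$ are fixed in advance and $\|\xi_i\|\le\delta$.

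**Definition 2.1** (Sparse sign projection). A matrix $P=[a_1,\dots,a_D]\in\mathbb R^{p\times D}$ is an *$s$-sparse sign projection* if its columns are i.i.d. and:

- each column has exactly $s$ nonzero entries, all equal to $\pm s^{-1/2}$;
- $a_1$ and $-a_1$ have the same law, and $\mathbb E\,a_1a_1^\top=I/p$.

Its *rank function* is $R(m)=\mathbb E\,{\rm rank}[a_1,\dots,a_m]$.

The case $s=1$ is count-sketch. The definition also includes the OSNAP constructions of Nelson and Nguyen (2013a). We take $P$ independent of $Y$ and write $\tilde x_i=Px_i$, $\tilde X=PX$, and likewise $\tilde y_i$, $\tilde Y$.

For each $i$, ℓ⁰-SSC on clean projected data solves
$$\min_{\beta:\ \beta_i=0}\|\beta\|_0\quad\text{s.t.}\quad\tilde y_i=\tilde Y\beta,\tag{1}$$
and Noisy-DR-ℓ⁰-SSC solves
$$\min_{\beta:\ \beta_i=0}L_i(\beta)=\|\tilde x_i-\tilde X\beta\|^2+\lambda\|\beta\|_0.\tag{2}$$

**Definition 2.2** (Subspace detection property). Let $\beta$ be a code for point $i$. An entry $\beta_j$ is *false* if $i$ and $j$ belong to different clusters. The code satisfies SDP if it is nonzero and all its false entries vanish.

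## 3 Analysis for Clean Data

Throw balls independently and uniformly into $p$ bins. Let $W_r$ count the balls that fall into an occupied bin before $r+1$ bins are occupied, with $W_r=\infty$ if $r\ge p$.

Let $f(d,\Delta,K,p)$ be the worst-case probability, under count-sketch with $p$ rows, that some optimal solution of (1) for some point violates SDP. The supremum is over $D$, the cluster sizes, and all $\Delta$-separated arrangements.

**Theorem 3.1** (Worst-case failure probability under count-sketch). For all $1\le\Delta\le d$, $K\ge2$ and $p\ge1$,
$$1-\big(1-\Pr[W_d\ge\Delta]\big)^{\lfloor K/2\rfloor}\ \le\ f(d,\Delta,K,p)\ \le\ \binom K2\Pr[W_{d+1}\ge\Delta].$$

**Theorem 3.2** (Sharp projection dimension). Let $p^*>d$ solve $p^*(1-e^{-(d+\Delta)/p^*})=d$. Suppose $\Delta\to\infty$ and $\log K=o(\Delta)$. For every fixed $\varepsilon>0$,
$$f\to0\ \text{ if }\ p\ge(1+\varepsilon)p^*,\qquad f\to1\ \text{ if }\ p\le(1-\varepsilon)p^*.$$

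**Remark 3.3.** For $\Delta/d=1,\ 0.5,\ 0.1$, the ratio $p^*/d$ is approximately $1.255,\ 1.716,\ 5.68$. If $\Delta=o(d)$, then $p^*\sim d^2/(2\Delta)$. The upper bound uses only $\dim(S_k+S_l)\ge d+\Delta$. Thus, for large $d$, $1.26\,d$ rows suffice for any $e^{o(d)}$ subspaces that meet pairwise only at the origin, however small their angles.

In the lower bound, two subspaces have exactly the same image. Every basis of that image drawn from the two clusters is then an optimal support.

## 4 Analysis for Noisy Data

A large rank does not protect against noise, since the surviving singular values could be tiny. We first show that almost all of the rank guaranteed by the coordinate case is carried by singular values of constant size.

### 4.1 Sparse Projections: Comparison with Coordinate Subspaces

**Theorem 4.1** (Coordinate subspaces nearly minimize the log-determinant). Let $P$ be an $s$-sparse sign projection. For every $m$-dimensional subspace $V\subseteq\mathbb R^D$ and every $z>0$,
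$$\mathbb E\log\det\big(I+zP\Pi_VP^\top\big)\ \ge\ \mathbb E\log\det\big(I+zP_{[m]}P_{[m]}^\top\big)-\frac m{2p}(1+z)\log(1+z).$$

**Theorem 4.2** (Numerical rank of a sketched subspace). Let $0<\varepsilon<1$, $z=(e^2s)^{4/\varepsilon}$ and $\eta=1/(2\sqrt z)$. Let $P$ be an $s$-sparse sign projection with $p\ge8z/\varepsilon$, and let $U\in\mathbb R^{D\times m}$ have orthonormal columns. With probability at least $1-\exp(-\varepsilon^2\eta^2m/8)$, the matrix $PU$ has at least $R(m)-\varepsilon m$ singular values larger than $\eta$.

**Remark 4.3.** For fixed $z$ and $m$ proportional to $p$, the expectations in Theorem 4.1 have order $p$, while the error term is bounded. Some error term is necessary, as Jensen's inequality shows already for $m=1$. For count-sketch, the expectation on the right equals $p\,\mathbb E\log(1+z\,{\rm Bin}(m,1/p))$. Its Poisson limit appears in the study of time-hopping CDMA by Ferrante and Di Benedetto (2015).

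### 4.2 Noisy-DR-ℓ⁰-SSC: The Sharp Threshold

Let $T_\theta$ set to zero all entries of magnitude at most $\theta$. The next theorem shows that success is decided by whether $R(d+\Delta)$ exceeds $d$.

**Theorem 4.4** (Subspace detection under sparse sign projections). For every $s\ge1$ and $0<\varepsilon<1$ there are $C,c>0$ such that the following holds for all $d\ge C$ and every $s$-sparse sign projection.

**(a)** Suppose the arrangement is $\Delta$-separated and
$$R(d+\Delta)\ge(1+\varepsilon)d,\qquad 0<\lambda\le n^{-2C},\qquad\delta\le n^{-7}\sqrt\lambda.$$
With probability at least $1-K^2e^{-cd}-5/n$, for every $i$ and every optimal solution $\beta^*$ of (2), all false entries of $\beta^*$ have magnitude at most $n^{C-5}\sqrt\lambda$, and $T_{n^{-4}}(\beta^*)$ satisfies SDP.

**(b)** There is $\lambda_0>0$, depending on the arrangement, the cluster sizes and the law of $P$, with the following property. If the assumptions of (a) hold and $\delta\le\lambda\le\lambda_0$, then with probability at least $1-K^2e^{-cd}-6/n$ all optimal solutions satisfy SDP without thresholding.

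**(c)** Suppose instead that $R(d+\Delta)\le(1-\varepsilon)d$. In a suitable ambient dimension, there is a $\Delta$-separated arrangement for which $PS_1=PS_2$ with probability at least $1-e^{-\varepsilon^2d}$. On this event, if $\delta=0$, then almost surely, for all sufficiently small $\lambda$, every point of cluster 1 has an optimal solution that uses no point of cluster 1.

**Remark 4.5** (Affinity versus projection dimension). Let $p=\gamma d$ and $\Delta=(1-\kappa)d$, with $\gamma>1$ and $\kappa<1$ fixed. Thus $\kappa$ bounds ${\rm aff}^2/d$. For count-sketch, $R(m)=p(1-(1-1/p)^m)$. For large $d$, part (a) therefore applies if
$$\kappa<2+\gamma\log(1-1/\gamma),$$
and part (c) applies under the reverse strict inequality. This is the threshold of Theorem 3.2.

**Remark 4.6** (Two nonzeros per column). Suppose each column has independent signs on a uniformly random pair of rows. The columns are then the edges of a random multigraph on $p$ vertices. Their rank is at least $p$ minus the number of components, and at most $p$ minus the number of tree components. By Erdős and Rényi (1960), for $m$ proportional to $p$ both counts have expectation $p\,\tau(2m/p)+o(p)$, where
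$$\tau(x)=\frac1x\sum_{k\ge1}\frac{k^{k-2}}{k!}(xe^{-x})^k.$$
The threshold is therefore $\gamma\,[1-\tau((4-2\kappa)/\gamma)]=1$, which gives $\gamma\approx1.021$ at $\kappa=0$. The function $\tau$ is strictly decreasing and $\tau(1)=1/2$. Hence $p=2d$ suffices for every fixed $\kappa<1$, whereas the count-sketch threshold diverges as $\kappa\to1$.

**Remark 4.7** (Suboptimal solutions). The proof of (a) uses optimality only through the inequality $L_i(\beta^*)<\lambda(d+1)$. Its conclusion holds for the output of any solver that passes this test.

## 5 Conclusion

The number of rows that ℓ⁰-SSC needs from a sparse projection is set by the rank of $d+\Delta$ of its columns. For count-sketch this is an occupancy problem. When the normalized affinity stays below one, its solution is linear in $d$, although a subspace embedding needs order $d^2$ rows. We have not optimized the exponent $C$. We also leave open whether thresholding can be omitted at polynomially small noise, uniformly over arrangements.

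# Appendix

## A Proofs

### A.1 Proof of Theorem 3.1

We need three lemmas. The first applies the almost sure argument of Yang et al. (2016) to the images $V_k=PS_k$.

**Lemma A.1.** Fix $P$. Almost surely, for every $k$, any $\dim V_k$ projected clean points of cluster $k$ form a basis of $V_k$, and the following statements hold.

1. If no $V_k$ is contained in another $V_l$, every optimal solution of (1) satisfies SDP.
2. If $V_k=V_l$ with $k\ne l$, every point of cluster $k$ has an optimal solution supported on cluster $l$.

*Proof.* Let $i$ be in cluster $k$ and let $H$ be a fixed subspace. Then $\Pr[\tilde y_i\in H]=0$ unless $V_k\subseteq H$. Apply this, conditionally on the other points, to each $V_l$ and to the span of each set of other projected points.

It follows that any $\dim V_k$ points of cluster $k$ are independent. It also follows that a support is feasible for $\tilde y_i$ exactly when its span contains $V_k$. Since $n_k\ge d+1$, the optimal supports are exactly the bases of $V_k$ formed by points other than $i$.

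In case 1, $V_k\ne\{0\}$ and no point of another cluster lies in $V_k$. In case 2, cluster $l$ contains a basis of $V_k$. ∎

The second lemma exposes one column at a time, in the manner of Odlyzko (1988). Let $O_m$ be the number of occupied bins after $m$ balls. By the definition of $W_r$,
$$O_m\le r\iff W_r\ge m-r.\tag{3}$$

**Lemma A.2.** For count-sketch and any $m$-dimensional subspace $V$, the variable $1+\dim PV$ stochastically dominates $O_{m+1}$.

*Proof.* Choose a basis matrix of $V$ that contains the $m\times m$ identity in rows $i_1,\dots,i_m$. Its image has columns $a_{i_t}+b_t$, where the $b_t$ depend only on the other columns of $P$. Condition on those columns.

Let $H\subseteq\mathbb R^p$ have dimension $r\ge1$, and fix $b$. We count the vectors $a\in\{\pm e_1,\dots,\pm e_p\}$ with $a+b\in H$. If $b\in H$, there are at most $2r$. If $b\notin H$, then $a$ and $-a$ cannot both qualify. The qualifying vectors are then linearly independent and lie in $H+\mathbb Rb$, so there are at most $r+1\le2r$. In both cases $\Pr[a+b\in H]\le r/p$.

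Let $r_t$ be the dimension of the span of $e_1,\ a_{i_1}+b_1,\dots,a_{i_t}+b_t$. This process starts at $1$ and has increments $0$ or $1$. At value $r$, it stays put with conditional probability at most $r/p$. The process $O_{t+1}$ has the same description, with probability exactly $r/p$. They can therefore be coupled so that $r_t\ge O_{t+1}$ for all $t$. Finally, $1+\dim PV\ge r_m$. ∎

**Lemma A.3.** Let $m=d+\Delta$ and fix the law of an $s$-sparse sign projection. There is a $\Delta$-separated pair $S_1,S_2\subseteq\mathbb R^{[m]}$ such that $PS_1=PS_2$ whenever ${\rm rank}\,P_{[m]}\le d$.

*Proof.* The spans of $e_1,\dots,e_d$ and of $e_{\Delta+1},\dots,e_m$ have squared affinity $d-\Delta$. Apply one Haar-random rotation of $\mathbb R^{[m]}$ to both.

Consider any value of $P_{[m]}$ of rank at most $d$. Its kernel has dimension at least $m-d$, so almost surely the kernel and either rotated subspace together span $\mathbb R^{[m]}$. Both images then equal the range of $P_{[m]}$. Since $P_{[m]}$ takes finitely many values, one rotation works for all of them. ∎

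**Proof of Theorem 3.1.** Each dimension of $S_k\cap S_l$ contributes $1$ to the squared affinity. Hence $S_k+S_l$ contains a subspace $V$ of dimension $d+\Delta$. If one of $V_k,V_l$ contains the other, then $\dim PV\le d$. By Lemma A.2 and (3), this has probability at most
$$\Pr[O_{d+\Delta+1}\le d+1]=\Pr[W_{d+1}\ge\Delta].$$
A union bound over pairs and Lemma A.1 give the upper bound.

For the lower bound, place copies of the pair from Lemma A.3 on disjoint blocks of coordinates, discarding one subspace if $K$ is odd. The ranks of $P$ on the blocks are independent copies of $O_{d+\Delta}$. By (3), each is at most $d$ with probability $\Pr[W_d\ge\Delta]$. If this happens for one of the $\lfloor K/2\rfloor$ complete pairs, Lemma A.1 gives a violation. ∎

### A.2 Proof of Theorem 3.2

For $r<p$ we have $W_r=G_1+\dots+G_r$, where the $G_j$ are independent, $\Pr[G_j\ge t]=(j/p)^t$ for integers $t\ge0$, and $\mu_j=\mathbb EG_j=j/(p-j)$. This representation makes sense for real $p$, and both bounds of Theorem 3.1 decrease with $p$. It therefore suffices to estimate them at $p=(1\pm\varepsilon)p^*$ with $\varepsilon\le1/10$.

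Define
$$h(p)=\int_0^d\frac{x}{p-x}\,dx=-p\log(1-d/p)-d,$$
so that $h(p^*)=\Delta$. Since $h(1.25d)>d\ge\Delta$, we have $p^*>1.25d$. Also $\Delta=h(p^*)\ge d^2/(2p^*)$.

Consequently, for large $d$ and $j\le d+1$, we have $\mu_j\le9$ and $\mu_j=O(d/p)=O(\Delta/d)$. Comparing sums with the integral, both $\mathbb EW_d$ and $\mathbb EW_{d+1}$ equal $h(p)+O(\Delta/d)$.

The function $p\,h(p)$ is decreasing, so
$$h((1+\varepsilon)p^*)\le\frac\Delta{1+\varepsilon},\qquad h((1-\varepsilon)p^*)\ge\frac\Delta{1-\varepsilon}.$$
For $|t|\le1/20$,
$$\log\mathbb Ee^{tG_j}=-\log\big(1-\mu_j(e^t-1)\big)=\mu_j\big(t+O(t^2)\big).$$
Apply Chernoff's bound with a small $t$ of the appropriate sign. For some $c=c(\varepsilon)>0$, it gives $\Pr[W_{d+1}\ge\Delta]\le e^{-c\Delta}$ at $p=(1+\varepsilon)p^*$, and $\Pr[W_d<\Delta]\le e^{-c\Delta}$ at $p=(1-\varepsilon)p^*$. Since $\log K=o(\Delta)$, Theorem 3.1 completes the proof. ∎

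### A.3 Proof of Theorem 4.1

We round $V$ to a coordinate subspace, one coordinate at a time. The rounding step is the conditioning operation for determinantal measures (Lyons, 2003). The following lemma shows that it can increase the expected log-determinant only slightly. Write
$$F(V)=\mathbb E\log\det(I+zP\Pi_VP^\top),\qquad\omega=\frac{(1+z)\log(1+z)}{2p}.$$

Fix a coordinate $i$ with $w=\|\Pi_Ve_i\|^2\in(0,1)$. The unit vector $v=\Pi_Ve_i/\sqrt w$ can be written as
$$v=\sqrt w\,e_i+\sqrt{1-w}\,u,\qquad u\perp e_i,\quad\|u\|=1.$$
Let $V_0=V\cap e_i^\perp$. The vectors $v,e_i,u$ are all orthogonal to $V_0$, and $V=V_0\oplus\mathbb Rv$. Define $V^+=V_0\oplus\mathbb Re_i$ and $V^-=V_0\oplus\mathbb Ru$.

**Lemma A.4.** $F(V)\ge wF(V^+)+(1-w)F(V^-)-w\omega$.

*Proof.* Let $a=a_i$, $g=Pu$ and $M=(I+zP\Pi_{V_0}P^\top)^{-1}$. Then $(g,M)$ is independent of $a$, and $0\prec M\preceq I$. Set
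$$A=1+zw\,a^\top Ma+z(1-w)\,g^\top Mg,\qquad B=2z\sqrt{w(1-w)}\;a^\top Mg.$$
The matrix determinant lemma gives $F(V)=F(V_0)+\mathbb E\log(A+B)$. Averaging over $a\mapsto-a$,
$$F(V)=F(V_0)+\mathbb E\log A+\tfrac12\mathbb E\log(1-B^2/A^2).\tag{4}$$
By concavity,
$$\log A\ge w\log(1+z\,a^\top Ma)+(1-w)\log(1+z\,g^\top Mg).$$
By the determinant lemma again, the first two terms of (4) sum to at least $wF(V^+)+(1-w)F(V^-)$.

It remains to bound the last term. If $g=0$, then $B=0$. Otherwise the inequality $A^2\ge4(1+zw\,a^\top Ma)\,z(1-w)\,g^\top Mg$ gives
$$\frac{B^2}{A^2}\le\frac{zw\,(a^\top Mg)^2}{(1+zw\,a^\top Ma)\,g^\top Mg}.$$
By Cauchy–Schwarz and $a^\top Ma\le1$, the right side is at most $z/(1+z)$. Its expectation is at most $zw/p$, because
$$\mathbb E_a(a^\top Mg)^2=g^\top M^2g/p\le g^\top Mg/p.$$
On $[0,z/(1+z)]$, convexity gives $-\log(1-x)\le x\,(1+z)\log(1+z)/z$. Hence the last term of (4) is at least $-w\omega$. ∎

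**Proof of Theorem 4.1.** Let $F_m=F(\mathbb R^{[m]})$. Say that an $m$-dimensional subspace is *rounded through $i$* if it equals $\mathbb R^J\oplus V'$, where $J\subseteq[i]$ and $V'\subseteq\mathbb R^{\{i+1,\dots,D\}}$. We show by downward induction on $i$ that every such subspace satisfies
$$F(V)\ge F_m-\omega\dim V'.$$
For $i=D$ this is an equality, since the columns of $P$ are i.i.d.

Let $V$ be rounded through $i-1$, and put $k=\dim V'$ and $w=\|\Pi_Ve_i\|^2$. If $w\in\{0,1\}$, then $V$ is also rounded through $i$, with a remaining part of dimension at most $k$, and the bound follows.

Otherwise $v\in V'$. Hence $V^+$ and $V^-$ are rounded through $i$, with remaining parts of dimensions $k-1$ and $k$. Lemma A.4 gives
$$F(V)\ge w\big(F_m-\omega(k-1)\big)+(1-w)(F_m-\omega k)-w\omega=F_m-\omega k.$$
The case $i=0$ is the theorem. ∎

### A.4 Proof of Theorem 4.2

We first bound $F_m$ by integrality, as in Lück (1994). The matrix $sP_{[m]}P_{[m]}^\top$ is positive semidefinite and has integer entries. The product of its nonzero eigenvalues is, up to sign, a coefficient of its characteristic polynomial, so it is at least $1$. Therefore $\det(I+zP_{[m]}P_{[m]}^\top)\ge(z/s)^{{\rm rank}\,P_{[m]}}$, and
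$$F_m\ge R(m)\log z-m\log s.\tag{5}$$

Let $\psi$ equal $0$ on $[0,\eta]$, equal $1$ on $[2\eta,\infty)$, and be linear in between. Put $\Phi=\sum_t\psi(\sigma_t(PU))$. Then $PU$ has at least $\Phi$ singular values larger than $\eta$. Considering $\sigma<z^{-1/2}$ and $\sigma\ge z^{-1/2}$ separately gives
$$\log(1+z\sigma^2)\le\psi(\sigma)\log z+1+\sigma^2.$$
Sum over the singular values and use $\mathbb E\|PU\|_F^2=m$. With Theorem 4.1 and (5), this yields
$$\mathbb E\Phi\ge R(m)-\frac{m(2+\log s)}{\log z}-\frac{m(1+z)\log(1+z)}{2p\log z}\ge R(m)-\frac{\varepsilon m}4-\frac{2mz}p\ge R(m)-\frac{\varepsilon m}2.$$

Let $u_i^\top$ be the $i$-th row of $U$. Replacing $a_i$ changes $PU$ by a rank-one matrix of nuclear norm at most $2\|u_i\|$. The sum of the absolute changes in the singular values is at most this nuclear norm (Mirsky, 1960). Thus $\Phi$ changes by at most $c_i=2\|u_i\|/\eta$, and $\sum_ic_i^2=4m/\eta^2$.

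The inequality of McDiarmid (1989) states that $\Pr[\Phi\le\mathbb E\Phi-t]\le\exp(-2t^2/\sum_ic_i^2)$. Taking $t=\varepsilon m/2$ proves the theorem. ∎

### A.5 Proof of Theorem 4.4

We use the following small-ball estimate.

**Lemma A.5.** Let $u$ be uniform on the unit sphere of $\mathbb R^d$, let $1\le q\le d-2$, and suppose $\sigma_q(B)\ge\sigma>0$. For every vector $b$ and every $\rho>0$,
$$\Pr[\|Bu+b\|\le\rho]\le\big(\sqrt{ed/q}\;\rho/\sigma\big)^q.$$

*Proof.* The event confines the coordinates of $u$ along the top $q$ right singular vectors to a ball of radius $\rho/\sigma$. Their joint density is at most
$$\frac{\Gamma(d/2)}{\pi^{q/2}\,\Gamma((d-q)/2)}\le\Big(\frac d{2\pi}\Big)^{q/2}.$$
The unit ball of $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}$. ∎

**Proof of part (a).** Put $B_k=PU_k$, $\varepsilon'=\varepsilon/6$ and $q=\lfloor\varepsilon d/4\rfloor$. Let $\eta$ be given by Theorem 4.2 for $\varepsilon'$, and set
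$$\eta_1=\eta\sqrt{\varepsilon'/2},\qquad\Lambda=\sqrt{16e/\varepsilon}\,/\eta_1,\qquad C_0=1+24/\varepsilon.$$
Note that $p\ge R(d+\Delta)\ge d$ and $n\ge2d+2$. Choose $C\ge C_0+6$ so large that, for $d\ge C$, Theorem 4.2 applies with $\varepsilon'$, $n\ge\Lambda^2$, and $\max\{4,\varepsilon d/8\}\le q\le d-2$. When $\sigma=\eta_1/\sqrt2$, the bound of Lemma A.5 is then at most $(\Lambda\rho)^q$.

*Step 1: every pair keeps more than $d$ stable directions.* Let $\theta_1,\dots,\theta_d$ be the principal angles between $S_k$ and $S_l$. Since $\sum_t\sin^2\theta_t\ge\Delta$, at least $\Delta-\varepsilon'd$ of them satisfy $\sin^2\theta_t\ge\varepsilon'$. The squared singular values of $[U_k,U_l]$ are $1\pm\cos\theta_t$, and $1-\cos\theta\ge\frac12\sin^2\theta$. Hence
$$U_kU_k^\top+U_lU_l^\top\succeq(\varepsilon'/2)\,UU^\top$$
for some $U$ with $m$ orthonormal columns, where $\max\{d,\ d+\Delta-\varepsilon'd\}\le m\le2d$.

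The increments of $R$ lie in $[0,1]$, so
$$R(m)-\varepsilon'm\ge(1+\varepsilon-3\varepsilon')d\ge d+2q.$$
By Theorem 4.2, with probability at least $1-K^2e^{-cd}$,
$$\sigma_{d+2q}([B_k,B_l])\ge\eta_1\qquad\text{for all }k\ne l.\tag{6}$$
Deleting $d$ columns shows that (6) also implies $\sigma_q(B_k)\ge\eta_1$.

*Step 2: a sparse near-dependence cannot have large coefficients in two clusters.* Fix $P$ satisfying (6). We claim that, with probability at least $1-1/n$,
$$\min\{|v_i|,|v_j|\}\le n^{C_0}\|\tilde Xv\|\tag{7}$$
for all $v$ with $\|v\|_0\le d+1$ and all $i,j$ in different clusters.

Fix $i$ in cluster $k$, $j$ in cluster $l\ne k$, and a set $J$ of $d-1$ other indices. Condition on the points in $J$, and let $Q$ project onto the orthogonal complement of the span of $\tilde X_J$. Since $I-Q$ has rank at most $d-1$, (6) and Weyl's inequalities give
$$\eta_1^2\le\sigma_{2q+1}(Q[B_k,B_l])^2\le\sigma_{q+1}(QB_k)^2+\sigma_{q+1}(QB_l)^2.$$
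One of the last two terms is at least $\eta_1^2/2$, and which one does not depend on $y_i$ or $y_j$. By symmetry, suppose it is the first.

Condition also on $y_j$, and let $Q'$ project onto the orthogonal complement of the span of $\tilde X_{J\cup\{j\}}$. Then $\sigma_q(Q'B_k)\ge\eta_1/\sqrt2$. Moreover, $Q'\tilde x_i=Q'B_ku+Q'P\xi_i$ with $u$ uniform on the sphere. By Lemma A.5,
$$\Pr\big[\|Q'\tilde x_i\|\le n^{-C_0}\big]\le(\Lambda n^{-C_0})^q\le n^{-3d}.$$
Outside this event, every $v$ supported on $J\cup\{i,j\}$ satisfies $\|\tilde Xv\|\ge\|Q'\tilde Xv\|\ge n^{-C_0}|v_i|$. There are at most $n^{d+1}$ choices of $(i,j,J)$, which proves the claim.

*Step 3: routine bounds.* Each of the following statements fails with probability at most $1/n$, the third conditionally on (6).

1. $\|P\xi_t\|\le n\delta$ for all $t$.
2. $\|Py_t\|\le n$ for all $t$.
3. $\|\tilde x_t\|\ge1/n$ for all $t$.
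4. Every $y_i$ equals $Y\alpha$ for some $\alpha$ supported on $d$ other points of its cluster, with $\|\alpha\|_\infty\le n^4$.

The first two follow from $\mathbb E\|Px\|^2=\|x\|^2$ and Markov's inequality. The third follows from Lemma A.5, since $(\Lambda/n)^q\le n^{-2}$.

For the fourth, fix $d$ other points of the cluster for each $i$. Each coefficient is at most the reciprocal of the distance from its point to the span of the other $d-1$. By Lemma A.5 with $q=1$, that distance is below $n^{-4}$ with probability at most $\sqrt{ed}\,n^{-4}$. A union bound over the $nd$ distances suffices.

*Step 4: the optimal solution.* Assume all the events above. Their total failure probability is at most $K^2e^{-cd}+5/n$.

The vector $\alpha$ from Step 3 satisfies
$$\|\tilde x_i-\tilde X\alpha\|\le n\delta(1+dn^4)\le n^6\delta<\sqrt\lambda.$$
Hence $L_i(\beta^*)<\lambda(d+1)$. It follows that $\|\beta^*\|_0\le d$ and $\|\tilde x_i-\tilde X\beta^*\|\le n\sqrt\lambda$.

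Apply (7) to $v=e_i-\beta^*$. Since $v_i=1$ and $n^{C_0+1}\sqrt\lambda<1$, every false entry satisfies
$$|\beta_j^*|\le n^{C_0+1}\sqrt\lambda\le n^{C-5}\sqrt\lambda\le n^{-5}.$$
Let $\beta'$ be $\beta^*$ with its false entries set to zero. Using $\|\tilde x_t\|\le2n$ and $2d+1\le n$,
$$\|\tilde x_i-\tilde X\beta'\|\le n\sqrt\lambda+2dn^{C_0+2}\sqrt\lambda\le n^{C_0+3}\sqrt\lambda\le n^{-3}.\tag{8}$$
Therefore $1/(2n)\le\|\tilde X\beta'\|\le n^2\|\beta'\|_\infty$, so $\|\beta'\|_\infty>n^{-4}$. Thresholding at $n^{-4}$ removes all false entries and keeps at least one other entry. ∎

**Proof of part (b).** Work on the events of part (a) and Lemma A.1. Below, "small" means below a positive level that depends on $(P,Y)$ but not on the noise.

Let $i$ be in cluster $k$ and $r=\dim PS_k$. Write $\tilde y_i=\tilde Y\alpha$ with $\alpha$ supported on $r$ other points of the cluster. Since $\delta\le\lambda$,
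$$L_i(\alpha)\le\lambda r+n^2\lambda^2(1+\|\alpha\|_1)^2<\lambda(r+1)$$
for small $\lambda$. Thus $\|\beta^*\|_0\le r$.

Suppose $\beta^*$ has a nonzero false entry. Then $J={\rm supp}(\beta')\cup\{i\}$ consists of at most $r$ points of cluster $k$. By (8) and the bound $\|P\xi_t\|\le n\lambda$,
$$\sigma_{|J|}(\tilde Y_J)\le n^{C_0+3}\sqrt\lambda+n^{3/2}\lambda.$$
By Lemma A.1, the left side is positive for each of the finitely many possible sets $J$. This is a contradiction for small $\lambda$. Also $\beta^*\ne0$ by part (a).

Finally, choose a deterministic $\lambda_0>0$ that lies below all these random levels with probability at least $1-1/n$. ∎

**Proof of part (c).** Take the pair from Lemma A.3, and place any further subspaces on disjoint blocks of new coordinates. The rank of $P_{[d+\Delta]}$ changes by at most $1$ when one of its at most $2d$ columns is replaced. Its mean is at most $(1-\varepsilon)d$. By McDiarmid's inequality, it exceeds $d$ with probability at most $e^{-\varepsilon^2d}$. Otherwise $PS_1=PS_2$.

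Now let $\delta=0$. There are finitely many supports, so their positive least-squares residuals are bounded away from zero. For sufficiently small $\lambda$, problems (1) and (2) therefore have the same optimal solutions. The second statement of Lemma A.1 completes the proof. ∎
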